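# Approximately Ignorable Information in Simultaneous-Move Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Milch and Koller showed how to delete observations from a multi-agent influence diagram without creating false equilibria, but the number of surviving observations can grow without bound with the scenario. We determine when allowing a small error repairs this. We consider simultaneous-move games with finitely many agents and actions, whose payoffs depend on finitely many hidden nodes of a countable Bayesian network. Each observation is either public or a private signal with no children in the network.

We prove that every parameterization has, for every $\varepsilon>0$, an $\varepsilon$-equilibrium using finitely many observations if and only if the graph contains no *relay*, a certain kind of infinite walk. If there is a relay, then some parameterization has no measurable $\varepsilon$-equilibrium at all, for an $\varepsilon$ that depends only on the number of agents. Approximate equilibria can fail to exist even when two agents observe alternate bits of a sequence with arbitrarily weak, nearest-neighbor dependence. Finally, we give finite two-agent diagrams in which removing ignorable information raises the number of observations needed for an $\varepsilon$-equilibrium from constant to linear.

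## 1 Introduction

Suppose several agents each see a long list of observations and then act. A decision rule has one row for every joint value of the observations it uses, so only rules that use few observations can be stored. An agent who acts alone, and whose payoff depends on finitely many variables, can always economize. By martingale convergence, some finite part of even an infinite list brings him within $\varepsilon$ of the optimum. This paper asks when several agents can do the same.

The exact version of this question has graphical answers. For one agent, van Merwijk *et al.* (2022) give a complete criterion for chance observations in soluble diagrams, and Carey *et al.* (2024) study insoluble ones. For the multi-agent influence diagrams (MAIDs) of Koller and Milch (2003), Milch and Koller (2008) give an *edge addition* algorithm. It starts with no observations and restores those that some agent might need, given what the others already use. The trouble is that each restored observation can create a need for another.

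**Example 1.1 (The Coastal Forecasters).** *Two forecasters act simultaneously. Their payoffs depend on both actions and on the weather in a harbor. They own alternate stations along an endless coast, and each station reports one bit to its owner. Station 1 is informative about the harbor, while the remaining stations are jointly independent of it. Each reading is slightly correlated with its two neighbors and independent of the rest. The first forecaster wants station 1. The second then wants station 2, to anticipate the first. The first then wants station 3, to anticipate the second, and so on.*

Edge addition keeps every station. One would nevertheless expect distant stations to be negligible, since their connection to the harbor passes through many weak correlations. We show that this is false. For suitable payoffs and readings there is an $\varepsilon>0$ for which the forecasters have no $\varepsilon$-equilibrium, whichever stations they use.

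Our main result, Theorem 3.3, says that this example is the only obstacle at the level of graphs. It covers simultaneous-move MAIDs whose observations are public nodes or childless private signals. Either the graph contains a walk along which the example can be simulated, or finitely many observations suffice for every parameterization and every $\varepsilon$.

The theorem is therefore also a necessary and sufficient graphical condition, within this class, for the existence of approximate Bayesian equilibria. Known sufficient conditions for existence include absolutely continuous information (Milgrom and Weber, 1985) and nested information (Jacobovic *et al.*, 2025). For purely atomic beliefs, Hellman and Levy (2017) characterize the common knowledge relations that guarantee exact equilibria, and Hellman and Levy (2021) give a sufficient condition for approximate ones.

Nonexistence was shown by Simon (2003) for exact equilibria and by Hellman (2014) for interim approximate equilibria. Simon and Tomkowicz (2018; 2022) showed it for the ex ante notion used here, with information structures built from semigroup actions. We know of no earlier example with finite-range dependence or arbitrarily weak correlation. In dynamic games, Tang *et al.* (2024) and Sang and Maheshwari (2026) give sufficient conditions for compressing or truncating information.

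Several of our tools are borrowed. Alternating chains of signals appear in Rubinstein (1989) and in Gensbittel *et al.* (2022), who use them to show that the space of information structures is not totally bounded. Our map without approximate fixed points follows Lin and Sternfeld (1985); see also Hirsch *et al.* (1989). Encoding a fixed point problem by quadratic losses is standard (see Babichenko, 2016). The main work is to express an infinite-dimensional map of this kind in a single game with finitely many actions.

## 2 Signal Diagrams

A *signal skeleton* $\mathcal G$ has agents $1,\dots,n$, where $n\ge2$. Agent $i$ has one decision node $D_i$ and one utility node $U_i$. The chance nodes form a countable directed acyclic graph in which every node has finitely many ancestors. We count a node among its own ancestors. Each chance node is of one of three kinds:

- *hidden*: it is a parent of no decision;
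- *public*: it is a parent of every decision;
- *private to agent $i$*: its only child is $D_i$.

Public and private nodes are called *signals*. We write $P$ for the set of public nodes and $O_i$ for the parents of $D_i$. The parents of each $U_i$ are all the decisions and a fixed finite set $\Theta$ of hidden nodes. Decisions have no other children, so moves are simultaneous. A privately known variable that affects other nodes can be modeled as a hidden node with a noiseless private signal.

A *parameterization* gives each chance and decision node a finite domain, each chance node a conditional probability distribution (CPD), and each utility node a function of its parents with values in $[0,1]$. The CPDs determine a unique joint law. A skeleton with a parameterization is a MAID.

A *decision rule* for $i$ is a measurable map from values of $O_i$ to distributions over actions. It *ignores* a node if it does not depend on that node, and *considers* the node otherwise. Given a profile $\sigma$ of rules, let $u_{i,d}$ be the payoff to $i$ from action $d$, averaged over the other agents' randomization. The *regret* of $i$, his largest gain from a deviation, is

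$$\mathrm{Reg}_i(\sigma)=E\Big[\max_d E[u_{i,d}\mid O_i]\Big]-\mathrm{EU}_i(\sigma), \tag{1}$$

where $\mathrm{EU}_i$ is expected utility. The *total regret* is $\sum_i\mathrm{Reg}_i(\sigma)$. A profile is an *$\varepsilon$-equilibrium* if each regret is at most $\varepsilon$, and a *Nash equilibrium* if each is zero.

## 3 Approximate Safety and Relays

A *reduction* of a MAID replaces each $O_i$ by a subset $O_i'$. It is *finite* if every $O_i'$ is finite. Milch and Koller's notion of safety is the case $\varepsilon=0$ of the following one.

**Definition 3.1.** *A reduction $\mathcal M'$ of $\mathcal M$ is* $\varepsilon$-safe *if every Nash equilibrium of $\mathcal M'$ is an $\varepsilon$-equilibrium of $\mathcal M$.*

A finite $\varepsilon$-safe reduction lets us solve one finite game and keep the answer, however many of the remaining signals are made available.

A *walk* is a sequence $W_0,W_1,\dots$ of chance nodes, possibly with repetitions, in which consecutive nodes are joined by an edge in either direction. Position $k\geq 1$ is a *collider* if $W_{k-1}\to W_k\leftarrow W_{k+1}$. We allow $W_{k-1}=W_{k+1}$.

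**Definition 3.2.** *A* relay *is an infinite walk such that:*

1. *$W_0\in\Theta$;*
2. *position $k\ge1$ is a collider if and only if $W_k$ is a signal;*
3. *no node occurs infinitely often;*
4. *at least two agents each have private nodes at infinitely many positions.*

Condition 2 says that the walk is active, in the sense of d-separation, for someone who sees every signal. Conditions 3 and 4 say that it keeps reaching new nodes and keeps changing hands.

**Theorem 3.3.** *For a signal skeleton $\mathcal G$ with $n$ agents, the following are equivalent.*

*(a) $\mathcal G$ has no relay.*

*(b) Every parameterization of $\mathcal G$ has a finite $\varepsilon$-safe reduction for every $\varepsilon>0$.*

*(c) Every parameterization of $\mathcal G$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*Moreover, there is $\varepsilon_n>0$, depending only on $n$, such that every signal skeleton with a relay has a parameterization with no $\varepsilon$-equilibrium for any $\varepsilon<\varepsilon_n$.*

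A finite reduction has a Nash equilibrium (Nash, 1950), so (b) implies (c). Section 4 proves that (a) implies (b). Section 5 proves the last statement, and with it that (c) implies (a).

**Example 3.4.** *Take a hidden chain $H_0\to H_1\to\cdots$ with $\Theta=\{H_0\}$. If two agents have private children $A_t$ and $B_t$ of each $H_t$, then $H_0,A_0,H_0,B_0,H_0,H_1,A_1,\dots$ is a relay. Thus a privately observed hidden Markov model does not guarantee approximate equilibria.*

*Suppose instead that the network consists of infinitely many finite batches, connected to one another only through $\Theta$. A walk that visits $\Theta$ finitely often is eventually trapped in one batch, so there is no relay. Here the agents' signals may be correlated within every batch, so absolute continuity can fail.*

The criterion is easy to test for dynamic Bayesian networks. A *template* specifies a finite slice of nodes, their kinds, the edges within a slice, and the edges from each slice to the next. It is repeated in slices $0,1,2,\dots$, with $\Theta$ in slice 0.

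**Proposition 3.5.** *Whether the signal skeleton generated by a template has a relay can be decided in time polynomial in the size of the template.*

*Proof.* Walks obeying condition 2 are the runs of a one-counter automaton. Its counter is the slice number. Its state records the template node and whether that node was entered from a parent.

We claim that a relay exists exactly when some state $q$ has two properties. It is reachable from $\Theta$ in some slice, and there is a run from $q$ in slice 0 to $q$ in a later slice that visits private nodes of two agents.

Given such a $q$, translate the second run and repeat it forever. Conversely, the slice number along a relay tends to infinity. So there are infinitely many times after which it never drops below its current value, and infinitely many of these times share a state. Take two of them far enough apart, and translate the run between them down to slice 0.

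Both properties are reachability questions for pushdown automata of polynomial size, and these are decidable in polynomial time (Bouajjani *et al.*, 1997). $\square$

## 4 Finding a Finite Reduction

### 4.1 Discarding Signals

An agent loses little by discarding signals that matter only through a finite set of nodes, provided they barely change his beliefs about that set.

**Lemma 4.1.** *Let $\mathcal M$ be a MAID or a reduction of one, with observation sets $O_i$. Let $\mathcal M'$ be a reduction of $\mathcal M$ with observation sets $O_i'$, and let $S$ be a finite set of chance nodes. Suppose that for every $i$:*

*(i) $O_i\setminus O_i'$ is independent of $\Theta\cup\bigcup_{j\ne i}O_j'$ given $S\cup O_i'$;*

*(ii) $E\sum_s\big|\Pr(S=s\mid O_i)-\Pr(S=s\mid O_i')\big|\le\eta$.*

*Then every $\delta$-equilibrium of $\mathcal M'$ is a $(\delta+\eta)$-equilibrium of $\mathcal M$.*

*Proof.* For a profile in $\mathcal M'$, the payoff $u_{i,d}$ is a function of $\Theta\cup\bigcup_{j\ne i}O_j'$. By (i), $E[u_{i,d}\mid S,O_i]=g_d(S,O_i')$ for some $g_d$ with values in $[0,1]$. Hence

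$$E[u_{i,d}\mid O_i]-E[u_{i,d}\mid O_i']=\sum_s g_d(s,O_i')\big(\Pr(s\mid O_i)-\Pr(s\mid O_i')\big).$$

By (ii), the first term of (1) differs between the two games by at most $\eta$. The second term is the same in both. $\square$

We say that such a step *costs* $\eta$. Costs add over successive steps.

To find suitable sets $S$, first delete every chance node that is an ancestor of neither a signal nor a node of $\Theta$. This does not affect the game. Let $H$ be the undirected graph on the remaining non-public chance nodes in which two nodes are adjacent if one is a parent of the other or they have a common chance child.

**Lemma 4.2.** *For finite $S\subseteq H$, the components of $H-S$ are mutually independent given $S\cup P$.*

*Proof.* Exhaust the chance nodes by finite ancestral sets $A_1\subseteq A_2\subseteq\cdots$ containing $S$. The law of $A_m$ is a product of CPDs. In each CPD, the variables outside $S\cup P$ are pairwise adjacent, so they lie in one component. The intersections of the components with $A_m$ are therefore independent given $S\cup(P\cap A_m)$. Let $m\to\infty$ and apply martingale convergence to cylinder events. $\square$

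**Lemma 4.3.** *If $H$ has an infinite walk satisfying conditions 1, 3 and 4 of Definition 3.2, then $\mathcal G$ has a relay.*

*Proof.* Between consecutive nodes that are not joined in $\mathcal G$, insert a common chance child. Public nodes now occur only as colliders. So do private nodes, which have no chance children.

At each hidden collider that has a signal among its descendants, insert a round trip along a shortest directed path to a signal. That signal becomes a collider, and the hidden nodes of the trip are non-colliders. In both steps a node is inserted only on account of an occurrence of one of its finitely many ancestors, so condition 3 is preserved.

Any remaining hidden collider is an ancestor of $\Theta$, so there are finitely many such positions. If there are any, delete everything before the last one. In its place put the reverse of a directed path from that node to $\Theta$. This path contains only hidden nodes, and the position ceases to be a collider. $\square$

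### 4.2 Pruning the Graph

Call a set of nodes *mixed* if it contains private nodes of two different agents. We repeatedly cut mixed components into pieces and discard all but finitely many of the pieces. The procedure resembles the decomposition of rayless graphs in Schmidt (1983).

*Proof that (a) implies (b).* Fix a parameterization and $\varepsilon>0$. At stage $k$ we have a finite set $S_k\subseteq H$ and a finite collection $\mathcal C_k$ of components of $H-S_k$, with $\Theta\subseteq S_k\cup\bigcup\mathcal C_k$. The current reduction keeps $P$ and the private nodes in $S_k\cup\bigcup\mathcal C_k$.

Start with $S_0=\varnothing$, and let $\mathcal C_0$ consist of the components that meet $\Theta$. By Lemmas 4.1 and 4.2 with $S=\varnothing$, this first reduction costs nothing.

If no member of $\mathcal C_k$ is mixed, stop. Otherwise, choose for each mixed $C\in\mathcal C_k$ a finite, connected, mixed set $T(C)\subseteq C$ that contains $\Theta\cap C$. If $k\ge1$, then $C$ is a component of $C^--T(C^-)$ for some mixed $C^-\in\mathcal C_{k-1}$. In that case we also require $T(C)$ to contain a neighbor of $T(C^-)$. One exists because $C^-$ is connected.

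Let $S_{k+1}$ be $S_k$ together with all the sets $T(C)$. Countably many components of $H-S_{k+1}$ lie inside $\bigcup\mathcal C_k$. By martingale convergence we can keep finitely many of them, including those that meet $\Theta$, so that condition (ii) holds with $S=S_{k+1}$ and $\eta=\varepsilon2^{-k-2}$. These components form $\mathcal C_{k+1}$. Given $S_{k+1}\cup P$, the discarded components are independent of all the kept ones, so (i) holds too.

Suppose the procedure never stops. König's lemma gives mixed components $C_0\supset C_1\supset\cdots$ with $C_k\in\mathcal C_k$. The sets $T(C_k)$ are finite, connected, mixed and pairwise disjoint. Consecutive ones are adjacent, and the first meets $\Theta$. Touring them in order gives a walk as in Lemma 4.3, since there are only finitely many agents. This contradicts (a).

So the procedure stops at some stage $k$, at a total cost of at most $\varepsilon/2$. Put $S=S_k\cup\Theta$. No component of $H-S$ contains kept private nodes of two agents. Hence the agents' kept private nodes are independent across agents given $S\cup P$. Let each agent keep only finitely many of them, enough for (ii) to hold with $\eta=\varepsilon/4$. Condition (i) holds by this independence.

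Finally, let $S$ consist of $\Theta$ and the finitely many private nodes still kept. Let all agents keep the same finite subset of $P$, large enough for (ii) to hold with $\eta=\varepsilon/4$. Condition (i) is now trivial. The resulting reduction is finite, and the total cost is at most $\varepsilon$. $\square$

## 5 Games Without Approximate Equilibria

In infinite dimensions, a Lipschitz map of a ball into itself can move every point by a fixed distance. We want a game whose approximate equilibria would be approximate fixed points of such a map. A finite game cannot refer to infinitely many signals individually. It can only ask agents for finitely many predictions about one another's actions. We show that this is enough.

### 5.1 A Weakly Correlated Chain

Fix $n\ge2$. An *owner sequence* is a sequence of agents $o_1,o_2,\dots$ with $o_1=1$ and $o_t\ne o_{t+1}$. Let $w_t=2,4,1,8$ for $t\equiv0,1,2,3 \pmod 4$ respectively, and let $0<\rho\le10^{-4}$.

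Draw a sign $Z_1\in\{\pm1\}$ with mean $1/2$. Independently for each $t\ge1$, draw a pair of signs $(Z_t',Z_{t+1})$, called *bond $t$*, with law

$$\Pr(z,z')=\tfrac14\left(1+\tfrac z2\right)\left(1+\tfrac{z'}2\right)+\tfrac14\beta_tzz',\qquad \beta_t=\tfrac{15}{4}\rho w_t\le30\rho. \tag{2}$$

The state is $\theta=Z_1$, and agent $o_t$ observes $Y_t=Z_tZ_t'$. We call this information structure the *chain*, and the indices $t$ its *sites*. Bond $t$ joins sites $t$ and $t+1$. Because distinct bonds are independent,

$$(\theta,Y_1,\dots,Y_s)\text{ is independent of }(Y_t)_{t\ge s+2}\quad\text{for every }s\ge0. \tag{3}$$

For $n=2$ this is Example 1.1.

**Theorem 5.1.** *For every $n\ge2$ and all sufficiently small $\rho>0$, there are finite action sets, utilities $u_i(\theta,a_1,\dots,a_n)\in[0,1]$ and a number $\delta>0$ such that, for every owner sequence, every profile on the chain has total regret at least $\delta$.*

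The proof occupies Sections 5.1–5.4. No program or constant chosen in it depends on the owner sequence.

Each $Y_t$ has mean $1/4$. Its standardization $x_t=(4Y_t-1)/\sqrt{15}$ satisfies

$$|x_t|\le2,\qquad x_t^2=1+\kappa x_t\ \text{ with }\ \kappa=-2/\sqrt{15},\qquad E[x_tx_{t+1}]=\rho w_t. \tag{4}$$

Let $\mathcal F_i$ be the $\sigma$-algebra of agent $i$'s signals, and write $E_i=E[\,\cdot\mid\mathcal F_i]$. One agent's sites are never adjacent, so his signals are independent and their law does not depend on $\rho$. The products $x_A=\prod_{t\in A}x_t$, over finite sets $A$ of his sites, form an orthonormal basis of $L^2(\mathcal F_i)$.

Let $\mathcal H=\bigoplus_iL^2(\mathcal F_i)$, and call its elements *tuples*. We identify a sequence $c\in\ell^2$ with the tuple whose $i$th component is $\sum_{t:\,o_t=i}c_tx_t$. This embedding is isometric. Let $e_t$ be the unit vectors of $\ell^2$, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\ell^2$. Define

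$$(Lc)_t=w_{t-1}c_{t-1}+w_tc_{t+1}\qquad(c_0=0),$$

and extend $L$ to $\mathcal H$ by $L=L\Pi$. Write $L_{ij}$ for its block from $L^2(\mathcal F_j)$ to $L^2(\mathcal F_i)$. To first order in $\rho$, this operator describes what the agents believe about each other.

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, for $i\ne j$ and $f\in L^2(\mathcal F_j)$,*

$$\|E_if-Ef-\rho L_{ij}f\|\le C_0\,\rho^{3/2}\|f\|.$$

*Proof.* Let $A$ be any finite set of sites. To compute $E[x_A]$, split the law of each bond with both ends in $A$ into the two terms of (2), and expand. This gives at most $2^{|A|}$ terms. The second term of (2) has zero marginals and total variation $\beta_t$.

A term of the expansion vanishes if some site of $A$ touches no bond at which the second term was chosen, because that site's factor integrates to zero. Any other term uses at least $|A|/2$ such bonds. So $E[x_A]=0$ if some site of $A$ has no neighbor in $A$, and in all cases

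$$|E[x_A]|\le\tau^{|A|},\qquad\tau=4\sqrt{30\rho}\le\tfrac14.$$

The matrix of $E_i:L^2(\mathcal F_j)\to L^2(\mathcal F_i)$ has entries $E[x_Ax_{A'}]$, where $A$ is a set of sites of $i$ and $A'$ a set of sites of $j$. The entries with $|A|+|A'|\le2$ give exactly the operator $f\mapsto Ef+\rho L_{ij}f$.

Any other nonzero entry in row $A$ has $A'$ contained in the set of neighbors of $A$. So the absolute sum of those entries is at most $4^{|A|}\tau^{\max(3,|A|)}\le64\tau^3$. The same bound holds for columns. By the Schur test, the remainder has norm at most $64\tau^3$. $\square$

In particular, the correlation between any function of one agent's signals and any function of another's is $O(\rho)$.

### 5.2 Computing with Beliefs

Identify a real number $z$ with the constant tuple $(z,\dots,z)$. A *program* takes finitely many tuples as input and applies finitely many operations of the following kinds.

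1. From tuples $f^1,\dots,f^k$, form $\big(\varphi_i(f^1_i,\dots,f^k_i)\big)_i$, where each $\varphi_i:\mathbb R^k\to\mathbb R$ is Lipschitz.
2. From $f$, form the number $\sum_iEf_i$.
3. From $f$, form $Lf$.
4. Form $e_1$.

Every program is a Lipschitz map. We call a map *computable* on a set if it is a uniform limit of programs on that set. Computable maps are uniformly continuous. They are also closed under composition: first approximate the outer map by a program, then approximate the inner map accurately enough for that program's Lipschitz constant.

Call a set of inputs *sparse* if it is bounded and the sequences in it have a bounded number of nonzero entries.

**Lemma 5.3.** *The projection $\Pi$, the inverse of $L$ on $\ell^2$, and the inner product on $\ell^2$ are computable on bounded sets. Moreover, let $\Phi:\mathbb R^k\times\mathbb R^l\to\mathbb R$ be continuous, and consider inputs $c,c^1,\dots,c^k\in\ell^2$ and $z\in\mathbb R^l$.*

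*(i) The sequence $\big(c_t\,\Phi(c^1_t,\dots,c^k_t;z)\big)_t$ is computable on bounded sets.*

*(ii) If $\Phi(0;z)=0$ for all $z$, then $\big(\Phi(c^1_t,\dots,c^k_t;z)\big)_t$ is computable on sparse sets.*

*Proof.* The odd bonds pair up all the sites and have weights 4 or 8. The even bonds are disjoint and have weights at most 2. Hence $2\|c\|\le\|Lc\|\le10\|c\|$ on $\ell^2$. Since $L$ is self-adjoint, the series

$$L^{-1}=\sum_{m\ge0}\frac{L}{100}\Big(I-\frac{L^2}{100}\Big)^m$$

converges in operator norm on $\ell^2$. This computes $L^{-1}$, and also $\Pi f=L^{-1}(Lf)$.

Next let each of $f$ and $f'$ range over a bounded set of numbers or a bounded subset of $\ell^2$. By Hoeffding's inequality, their components have uniformly bounded eighth moments. Clipping a component to $[-b,b]$ therefore changes it by $O(1/b)$ in $L^4$. The product of two clipped arguments is a Lipschitz function of them. By Hölder's inequality, the componentwise product $f\cdot f'=(f_if_i')_i$ is computable.

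For $c,c'\in\ell^2$, operation 2 applied to $c\cdot c'$ gives $\langle c,c'\rangle$. By (4),

$$\Pi(c\cdot c')=\kappa\,(c_tc'_t)_t .$$

Since $\kappa\ne0$, we can multiply sequences entry by entry. We can therefore apply, entry by entry, any polynomial in sequences and numbers in which every monomial has a sequence factor.

Finally, let $q$ be a polynomial within $\eta$ of $\Phi$ on a large enough box. In (i), replacing $\Phi$ by $q$ causes an error of at most $\eta\|c\|$. In (ii), use $q(\cdot\,;z)-q(0;z)$. The error is then at most $2\eta$ at boundedly many entries and zero at the others. $\square$

The operator $L$ mixes the two neighbors of a site, and we next separate them. Let $V$ be the right shift, $(Vc)_t=c_{t-1}$, and let $V^*$ be the left shift. Let $K\subset\ell^2$ consist of the nonnegative sequences whose support lies in two consecutive sites. Define

$$R(c)_t=\Big(c_t^2-\sum_{s:\,|s-t|\ge2}c_s^2\Big)_+^{1/2}.$$

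If entries $s$ and $t$ of $R(c)$ were both positive with $|s-t|\ge2$, we would have $c_t^2>c_s^2>c_t^2$. So $R$ maps $\ell^2$ into $K$. It fixes $K$ pointwise, and $R(c)_t\le|c_t|$.

**Lemma 5.4.** *The shifts $V$ and $V^*$ are computable on sparse sets, and $R$ is computable on bounded subsets of $\ell^2$.*

*Proof.* Let $\|c\|\le b$. Applying $L$ to the first four entrywise powers of $c$ computes, at each site $t$, the vector

$$m_t=\big(w_{t-1}c_{t-1}^k+w_tc_{t+1}^k\big)_{k=1}^4.$$

These are four moments of the measure with mass $w_{t-1}$ at $c_{t-1}$ and mass $w_t$ at $c_{t+1}$. The difference of two such measures has at most four atoms. So, by the Vandermonde determinant, $m_t$ determines the measure away from 0.

For $j\in\mathbb Z/4$, define $(B_jc)_t$ to be $c_{t+1}$ if $t\equiv j$, to be $c_{t-1}$ if $t-1\equiv j$, and to be 0 otherwise. The four weights are distinct powers of two. Thus $(B_jc)_t$ is the nonzero atom whose mass contains $w_j$ in its binary expansion, or 0 if there is no such atom. In particular, it is determined by $m_t$.

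Both $m_t$ and $(B_jc)_t$ are continuous functions of $(t\bmod4,\,c_{t-1},\,c_{t+1})$, which ranges over the compact set $\mathbb Z/4\times[-b,b]^2$. Hence $(B_jc)_t=\nu_j(m_t)$ for a continuous function $\nu_j$ with $\nu_j(0)=0$. We extend $\nu_j$ continuously to $\mathbb R^4$.

By Lemma 5.3(ii), each $B_j$ is computable on sparse sets. The operator $B_j^2$ keeps the entries at the ends of bonds congruent to $j$ and erases the rest. Therefore

$$V=\sum_jB_{j+1}^2B_j,\qquad V^*=\sum_jB_jB_{j+1}^2,$$

and both are computable on sparse sets.

For $R$, observe that $R(c)_t^2=c_t\,\Phi(c_t,m_t;\|c\|^2)$, where

$$\Phi(y,m;z)=y^{-1}\min\Big\{y^2,\ \Big(2y^2+\sum_j\nu_j(m)^2-z\Big)_+\Big\}$$

for $y\ne0$, and $\Phi=0$ for $y=0$. This function is continuous because $|\Phi|\le|y|$. Part (i) of Lemma 5.3 computes $(R(c)_t^2)_t$. That sequence has at most two nonzero entries, so part (ii) computes its entrywise square root. $\square$

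### 5.3 A Map That Moves Every Point

For real $s\ge1$, let $\gamma(s)_t=(1-|s-t|)_+$. This is the polygonal path through $e_1,e_2,\dots$. Every $c\in K$ has the form $r\gamma(s)$, with *mass* $r=\sum_tc_t$ and *position* $s$. We construct a map that changes the position whenever it preserves the mass.

Let $\lambda$ be the piecewise linear function through $(0,0),(1,1),(2,1),(3,0)$, equal to 0 beyond 3. Let $d(r)=2\min\{1,(r-3)_+\}$. Define $g(r\gamma(s))=h\,\gamma(p)$, where

$$h=4-4\lambda(r)\min\{1,s-1\},\qquad 
p=\begin{cases}1,&r\le2,\\ \max\{1,s-1\}+d(r),&r>2.\end{cases}$$

At $r=0$ this gives $4e_1$ for every $s$, so $g:K\to K$ is well defined. Note that $0\le h\le4$.

**Lemma 5.5.** *The map $g$ is computable on bounded subsets of $K$, and $\inf_{c\in K}\|g(c)-c\|>0$.*

*Proof.* The numbers $r=\langle\sqrt c,\sqrt c\rangle$ and $c_1=\langle c,e_1\rangle$ are computable. So is $h=4-4(\lambda(r)/r)(r-c_1)$, which is a continuous function of them.

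If $y=\gamma(s)$ and $0\le\alpha\le1$, then

$$\gamma(\max\{1,s-1\})=V^*y+y_1e_1,\qquad \gamma(s+\alpha)=y-F+VF,$$

where $F_t=\min\{y_t,(\alpha-y_{t-1})_+\}$. To check the second identity, write $y=(1-\xi)e_t+\xi e_{t+1}$. Then $F_t=\min\{1-\xi,\alpha\}$ and $F_{t+1}=(\alpha+\xi-1)_+$, and these are the masses that must move one site to the right.

By Lemmas 5.3 and 5.4, the right-hand sides are computable on all sparse sets, whether or not $y$ lies on the path. Start from $y=c/\max\{1,r\}$. Apply the first formula once and the second twice with $\alpha=d(r)/2$, and call the result $v$. For $r\ge1$ we have $v=\gamma(\max\{1,s-1\}+d(r))$.

For $1\le r\le2$ we have $hv=he_1$, because $v=e_1$ if $s\le2$ and $h=0$ if $s\ge2$. So with $\chi=\min\{1,(r-1)_+\}$,

$$g(c)=h\big((1-\chi)e_1+\chi v\big),$$

which is computable.

Now suppose that $\|g(c)-c\|\to0$ along a sequence of points $c=r\gamma(s)$. The difference has at most four nonzero entries, so it tends to 0 in $\ell^1$, and $h-r\to0$. Pass to a subsequence on which $r\to r_*\in[0,4]$. We have $r_*>0$, since $r\to0$ would force $h\to4$.

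It follows that $\|\gamma(p)-\gamma(s)\|_1\to0$. Eventually the two supports overlap and so lie in three consecutive sites. As $p$ and $s$ are the means of these two distributions, $p-s\to0$.

If $r_*>3$, then eventually $h=4$, so $r_*=4$. Then $p-s\ge d(r)-1\to1$, a contradiction. If $r_*\le3$, then $p\le\max\{1,s-1\}+o(1)$, which forces $s\to1$. Then $h\to4\ne r_*$, again a contradiction. $\square$

Let $\mathcal H_8$ be the set of tuples whose components take values in $[-8,8]$, and put

$$\Psi_0(f)=g\big(R(L^{-1}(Lf))\big).$$

This map is computable on $\mathcal H_8$. Its values lie in $K\cap\mathcal H_8$, because $h\le4$ and $|x_t|\le2$.

If $c=\Psi_0(f)$, then $\Psi_0(c)-\Psi_0(f)=g(c)-c$, whose norm is bounded away from zero. By uniform continuity, $\|c-f\|$ is bounded away from zero as well. So there is $\Delta>0$ with

$$\|\Psi_0(f)-f\|\ge3\Delta\qquad\text{for all }f\in\mathcal H_8. \tag{5}$$

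### 5.4 From Programs to Games

*Proof of Theorem 5.1.* Choose a program $\Psi_1$ within $\Delta$ of $\Psi_0$ on $\mathcal H_8$. By the form of $\Psi_0$, we can arrange that the program first computes $Lf$ and never uses $f$ again. By clipping, we can arrange that its output lies in $\mathcal H_8$. Nothing in this choice depends on $\rho$.

We now replace operations 2–4 by conditional expectations. In each case we describe agent $i$'s component.

- For operation 2, use $\sum_{j\ne i}E_if_j+E_iE_{i'}f_i$, where $i'$ is a fixed agent other than $i$.
- For operation 3, use $\rho^{-1}\sum_{j\ne i}(E_if_j-E_iE_jE_if_j)$.
- For operation 4, note that $e_1=(x_1,0,\dots,0)$. Here $x_1$ is an affine function of $E_1\theta=E[Z_1\mid Y_1]$, because $\mathrm{Cov}(Z_1,Y_1)=3/8\ne0$.

By Lemma 5.2, the first two replacements have errors $O(\rho)$ and $O(\sqrt\rho)$ in operator norm. The third is exact. The program has finitely many Lipschitz steps, so for all small $\rho$ the resulting map $\Psi$ is within $\Delta$ of $\Psi_1$ on $\mathcal H_8$. Fix such a $\rho$. By (5),

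$$\|\Psi(f)-f\|\ge\Delta\qquad\text{for all }f\in\mathcal H_8. \tag{6}$$

List the conditional expectations taken by $\Psi$, in order, as steps $1,\dots,M$. Step $k$ applies $E_{i_k}$, and we say it belongs to agent $i_k$. Apart from his input, every quantity that agent $j$ holds is a Lipschitz function of the results of his own earlier steps. In particular, his output is such a function $\psi_j$, with values in $[-8,8]$.

For $a\in\mathbb R^M$, define the *target* $Q_k(a,\theta)$ according to the argument of step $k$.

- If the argument is $\theta$, let $Q_k=\theta$.
- If it is an input component $f_j$, let $Q_k=\psi_j(a)$.
- Otherwise it is a Lipschitz function of the results of earlier steps. Let $Q_k$ be that function of the corresponding coordinates of $a$.

In each case, $Q_k$ involves no coordinate belonging to $i_k$.

Choose nondegenerate compact intervals $I_1,\dots,I_M$ in order, so that $Q_k\in I_k$ whenever $a\in\prod_lI_l$. In the first two cases $[-8,8]$ will do. In each $I_k$, choose a finite grid that comes within $\zeta$ of every point.

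In the game, an action of agent $i$ consists of a grid point $a_k$ for each of his steps. His utility is

$$u_i=1-\frac1{C}\sum_{k:\,i_k=i}\big(a_k-Q_k(a,\theta)\big)^2,\qquad C=\sum_k|I_k|^2.$$

Consider a profile with total regret less than $\delta$. Let $a$ be its random action vector, and put $v_k=E_{i_k}Q_k(a,\theta)$. Given $\mathcal F_{i_k}$, the variables $a_k$ and $Q_k$ are independent, so

$$E(a_k-Q_k)^2=\|a_k-v_k\|^2+\|v_k-Q_k\|^2.$$

Each agent could deviate to the grid points nearest his $v_k$, and this would not change his targets. Hence

$$\sum_k\|a_k-v_k\|^2\le C\delta+M\zeta^2=:\eta^2.$$

Put $f_j=\psi_j(v)$. This variable is $\mathcal F_j$-measurable, so $f\in\mathcal H_8$. Let $v_k'$ be the result of step $k$ when $\Psi$ is run on $f$, and let $\Lambda$ bound the Lipschitz constants of all the $Q_k$ and $\psi_j$. For the three kinds of step we have, respectively,

$$v_k'=v_k,\qquad \|v_k'-v_k\|\le\Lambda\eta,\qquad \|v_k'-v_k\|\le\Lambda\Big(\eta+\sum_{l<k}\|v_l'-v_l\|\Big).$$

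Since $\Psi(f)_j=\psi_j(v')$, induction on $k$ gives $\|\Psi(f)-f\|\le C'\eta$, where $C'$ depends only on $n$, $M$ and $\Lambda$. Choose $\zeta$ and $\delta$ so small that $C'\eta<\Delta$. By (6), no such profile exists. $\square$

### 5.5 Simulating the Chain on a Relay

A relay may revisit nodes, pass through public signals, and visit several signals of one agent in a row. We handle repeated visits by giving nodes several coordinates, as van Merwijk *et al.* (2022) do. We handle the extra signals by masking them with random signs.

*Proof of the last statement of Theorem 3.3.* Fix $\rho$, the game and $\delta$ from Theorem 5.1, and let $\varepsilon_n=\delta/n$.

List the signal positions of a relay in order. Cut the list just before each private position whose owner differs from the owner of the preceding private position. By condition 4, this gives infinitely many finite *blocks*. Block $t$ has at least one private position, and all its private positions belong to a single agent $o_t\ne o_{t+1}$. Rename the agents so that $o_1=1$.

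The hidden positions form *stretches*, one before the first signal position and one between each pair of consecutive signal positions. A stretch has no collider, so it climbs to a unique top position and then descends. The top position draws a fresh pair of signs. The first sign is copied down the earlier side of the stretch, and the second down the later side. Each signal position outputs the product of the two signs that reach it.

The pairs are chosen as follows.

- The initial stretch uses $(Z_1,Z_1)$.
- The stretch between blocks $t$ and $t+1$ uses $(Z_t',Z_{t+1})$.
- A stretch inside a block uses two copies of an independent uniform sign.

The value of a node is the list of values at its positions, which is finite by condition 3. Nodes off the relay are constant. Each node is then a function of its parents and fresh randomness, so this defines valid CPDs. The node $W_0\in\Theta$ carries $\theta=Z_1$, so we can use the utilities of Theorem 5.1.

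Given all the $Z$ and $Z'$ variables, the blocks are independent, and the outputs of block $t$ are uniform subject to having product $Y_t$. Omit one private position from each block. The remaining outputs are then independent fair coins, independent of the chain. Thus agent $i$'s information is equivalent to his signals in the chain, together with some public coins and some coins private to him.

Take any profile. For each value of the public coins, average each rule over its agent's private coins. This gives a profile on the chain. By (1) and Fubini's theorem, the total regret of the original profile is the average of the total regrets of these profiles. It is therefore at least $\delta$, and some agent has regret at least $\varepsilon_n$. $\square$

This completes the proof of Theorem 3.3. Up to renaming the agents, the same finite game serves for every skeleton that has a relay.

## 6 Consequences for Finite Diagrams

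Finite signal diagrams always have equilibria. In them, Theorem 5.1 appears as a lower bound on the size of decision rules. It also shows that deleting irrelevant observations can make approximate equilibria much larger.

**Theorem 6.1.** *Fix a two-agent game and a number $\delta$ as in Theorem 5.1. For every $\varepsilon>0$ there is a $k$ with the following property. For every $N$ there is a finite MAID $\mathcal M_N$ with these actions and utilities, whose signals are $N$ three-valued private signals, one public signal, and two further private signals $X_1,X_2$, such that:*

*(a) $\mathcal M_N$ has an $\varepsilon$-equilibrium in which each rule considers at most $k$ observations;*

*(b) the edge addition algorithm of Milch and Koller removes the edges from $X_1$ and $X_2$;*

*(c) every $\varepsilon$-equilibrium of $\mathcal M_N$ that ignores $X_1$ and $X_2$ considers at least $(1-2\varepsilon/\delta)N$ of the $N$ signals.*

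For fixed $\varepsilon<\delta/2$, the tables in (a) have $O(N)$ rows, while after the reduction some table must have $2^{\Omega(N)}$ rows. Part (a) is an application of the swap regret construction of Dagan *et al.* (2024) and Peng and Rubinstein (2024).

*Proof.* Take the first $N$ sites of the chain. Add an independent public signal $J$, uniform on $\{1,\dots,N\}$, and replace $Y_t$ by a blank whenever $t>J$.

Add also an independent hidden node $\omega$, uniform on $\{1,\dots,m\}^m$, where $m$ will depend only on $\varepsilon$ and the game. Agent $i$'s signal $X_i$ is a prefix of $\omega$ whose length is drawn independently and uniformly from $\{1,\dots,m\}$.

We use the following consequence of (3), which holds in the chain and also in $\mathcal M_N$ given $J$.

> (∗) If the opponent's rule uses only sites below $t$, then an agent's conditional expected payoffs depend only on his own sites up to $t$.

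To see this, apply (3) with $s=t$ if the agent owns site $t$, and with $s=t-1$ otherwise.

*Part (b).* Edge addition starts with no information edges. It restores an edge into $D_i$ only if its source is d-connected to $U_i$ given $D_i$ and the other original parents of $D_i$. As long as the opponent's edge $X_j\to D_j$ is absent, $X_i$ fails this test. So neither edge can be the first to be restored.

*Part (c).* Suppose a profile ignores $X_1$, $X_2$ and signal $t$. Given $J=t$, it uses only sites below $t$. By (∗), its conditional total regret equals its total regret on the infinite chain, which is at least $\delta$. Since $J$ is public, total regret is the average of these conditional total regrets. A profile that ignores $q$ of the $N$ signals therefore has total regret at least $q\delta/N$. An $\varepsilon$-equilibrium has total regret at most $2\varepsilon$, so $q\le2\varepsilon N/\delta$.

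*Part (a).* On seeing the prefix $p$, agent $i$ will follow a rule $\sigma_i^p$ that depends on $J$ and his sites. Let $G_i^p(d)$ be his expected payoff from action $d$, given $X_i=p$ and those observations. Prefixes form a tree. The vector $G_i^p$ involves only the opponent's rules at $p$, at its ancestors and at its descendants. It is the average of the vectors $G_i^{pl}$ over the children $pl$ of $p$, when there are any.

Define both agents' rules together, in depth-first order. Let $\sigma_i^{pl}$ be the exponential weights distribution computed from the vectors $G_i^{p1},\dots,G_i^{p(l-1)}$, separately for each value of the observations. These vectors involve only rules that are already defined. By (∗) and induction, the $j$th rule in this order uses only $J$ and sites up to $j$. So each agent considers at most $k=m^{m+1}+2$ observations.

Over $m$ rounds, with at most $A$ actions and payoffs in $[0,1]$, suitably tuned exponential weights has average regret at most $\mu=\sqrt{(\ln A)/(2m)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Fix $i$. Let $b_h$ be the average of $E\max_dG_i^p(d)$ over prefixes $p$ of length $h$, and let $v_h$ be the corresponding average of $E\langle\sigma_i^p,G_i^p\rangle$. The regret bound gives $v_{h+1}\ge b_h-\mu$ for $1\le h<m$. Therefore

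$$\mathrm{Reg}_i=\frac1m\sum_{h=1}^m(b_h-v_h)\le\mu+\frac{b_m-v_1}{m}\le\mu+\frac1m,$$

which is at most $\varepsilon$ for large $m$. $\square$

## 7 Discussion and Conclusions

Edge addition records how one agent's attention creates a need for another's. For signal skeletons, we have identified exactly when that process can be cut off at small cost under every parameterization. Without a relay, finitely many observations suffice. With one, there are parameterizations in which no approximate equilibrium exists. Weak dependence and fast decay of correlations do not by themselves prevent this.

Milch and Koller observed that a safe reduction may discard the equilibrium that all agents prefer, and treated this as the price of smaller strategies. Theorem 6.1 shows that, for approximate equilibria, a safe reduction may discard all the small ones too.

The results have limits. The criterion concerns skeletons, so a particular game on a skeleton with a relay may still be well behaved. Our counterexample uses large action sets, and we have not estimated $\varepsilon_n$.

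The restriction on private nodes also matters. If a privately observed variable has children, attaching a noiseless signal to it lets us apply the sufficient condition. However, the new skeleton also admits parameterizations in which that signal is noisy, so the converse does not transfer to the original graph. We leave open a complete criterion for such graphs, for signals shared by some but not all of three or more agents, and for games with observed moves.
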